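# On the order of convergence of the EM algorithm for Gaussian mixtures with small overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

When the overlap $e$ of a Gaussian mixture is small, the EM algorithm is a contraction near the true parameters and is often called asymptotically superlinear. This paper studies the order of that superlinear convergence when the covariances are learned. We work in the large-sample limit with small $e$, keeping the dimension and a lower bound on the mixing proportions fixed. We count the iterations $\tau$ needed to bring every component's moment matrix within a factor two of its true value.

From a start blurred by a fixed amount, $\tau\ge\log^*(1/e)-O(1)$, where $\log^*$ is the iterated logarithm. Thus $\tau$ tends to infinity as the overlap vanishes. Under the regularity conditions of Ma, Xu and Jordan, and for a small blur, this bound is exact. For arbitrary covariances and starts in a neighborhood defined by pairs of components, the order is at least $3/2$, and $\tau\le\log_{3/2}\log(1/e_*)+O(1)$, where $e_*$ is the overlap of the most isolated component. For two components and a small blur, we determine $\tau$ up to an additive constant for every mixture. The orders $1+k/2$, $k=1,\dots,d$, all occur, so $3/2$ is sharp.

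*Keywords:* EM algorithm; Gaussian mixture; Overlap; Superlinear convergence; Iteration complexity

## 1. Introduction

The expectation-maximization (EM) algorithm [1] is the standard method for fitting a Gaussian mixture by maximum likelihood. Its classical theory gives convergence to stationary points and a linear local rate [2,3].

That rate improves as the components separate. Xu and Jordan [4] observed a quasi-Newton behavior for well-separated mixtures. Ma, Xu and Jordan [5] introduced an overlap measure $e$ and showed, under three regularity conditions, that the local rate tends to zero with $e$. In this sense the algorithm is asymptotically superlinear. Ma and Fu [6] proved that the EM mapping is then a contraction in a neighborhood of the consistent solution, and they measured this neighborhood by simulation.

Later work gave explicit regions of convergence, mostly for known covariances [7,8]. A two-round variant of EM suffices for well-separated spherical Gaussians in high dimension [9]. Kwon and Caramanis [10] proved linear convergence for spherical components with learned variances, provided that the initial variances have relative error at most $0.5/\sqrt d$. Bing, Kong and Li [11] obtained, for an unknown common covariance, a linear rate whose ratio is exponentially small in the separation.

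A small linear ratio, however, does not identify an order of convergence. Nor does it describe a typical start. If a fixed fraction of the initial labels is wrong and the overlap is very small, the fitted covariances are too large by an enormous factor. We therefore ask: *how many iterations does EM need to reach its contraction neighborhood, and with what order does it approach it?*

The answer depends on why the overlap is small. Informally, a fitted component whose variance is $\delta$ in a thin direction takes some mass from its neighbors, and this mass determines its next variance.

- If the neighbors lie at distance one, the mass is about $\exp(-c/\delta)$. The variance then decreases like the reciprocal of a tower of exponentials.
- If a neighbor passes through the component, the mass is about $\delta^{1/2}$ and lies at squared distance about $\delta$. The next variance is then about $\delta^{3/2}$.

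We prove that these are the two extremes, from the starting regions defined in Section 2. Theorem 1 shows that EM is never faster than the tower. Theorem 2 gives order at least $3/2$, up to logarithmic factors, for any number of components with arbitrary covariances. Theorem 3 shows that the tower is the exact law under the conditions of [5,6]. Theorem 4 gives the iteration count of every two-component mixture with small overlap, up to an additive constant. To our knowledge, neither the orders $1+k/2$ nor matching bounds on the iteration count were known.

Two lines of work are closest. For mixed linear regression with a fixed noise level, population EM converges quadratically at high signal-to-noise ratio [12,13], and an exponent $3/2$ occurs for alternating minimization on finite samples [14,15]. No covariance is learned there. Biernacki and Chrétien [16], and Ingrassia and Rocci [17], showed that a component collapsing onto sample points does so extremely fast. The mechanism $\delta\mapsto\exp(-c/\delta)$ is theirs; here it is used, with a matching lower bound, to describe correct convergence.

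Section 2 gives the definitions and lemmas. The main results are proved in Section 3 and illustrated in Section 4. Section 5 concludes.

## 2. Gaussian mixture, definitions and lemmas

Consider the mixture
$$P(x|\Theta)=\sum_{j=1}^K\alpha_j\phi_j(x),\qquad x\in\mathbb R^d,\quad K\ge2,$$
where $\phi_j$ is the density of $N(m_j,\Sigma_j)$ and $\Sigma_j$ is positive definite. Let $h_j=\alpha_j\phi_j/P(\cdot|\Theta)$. Starred quantities refer to the true parameters $\Theta^*$, and $\preceq$ is the positive semidefinite order.

Put $z=(1,x^{\rm T})^{\rm T}$ and
$$S_j=\int zz^{\rm T}\phi_j\,dx,\qquad W_j=\alpha_jS_j,\qquad Q_j(x)=z^{\rm T}S_j^{-1}z=1+(x-m_j)^{\rm T}\Sigma_j^{-1}(x-m_j).$$
The matrix $W_j$ determines $(\alpha_j,m_j,\Sigma_j)$, and its top-left entry is $\alpha_j$. With $c_d$ depending only on $d$,
$$\phi_j=c_d(\det S_j)^{-1/2}\exp(-Q_j/2),\qquad zz^{\rm T}\preceq Q_jS_j. \tag{1}$$

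As in [5,6], we study the large-sample limit $M$ of the EM mapping. In these coordinates $\Theta^+=M(\Theta)$ is
$$W_j^+=\sum_{i=1}^KT_{ij},\qquad T_{ij}=\alpha_i^*\int h_j\,zz^{\rm T}\phi_i^*\,dx .$$
Since $\sum_jT_{ij}=W_i^*$, we have
$$W_j^+=W_j^*+\sum_{i\ne j}(T_{ij}-T_{ji}),\qquad W_j^+\preceq W^*:=\sum_iW_i^*. \tag{2}$$

The overlaps of [5,6] are
$$e_{ij}=\int h_i^*h_j^*P(x|\Theta^*)\,dx\quad(i\neq j),\qquad e_{jj}=\sum_{i\ne j}e_{ij},\qquad e=\max_{i\ne j}e_{ij}.$$
We also put $e_*=\min_je_{jj}$, which equals $e$ when $K=2$. For $i\neq j$, $e_{ij}$ is the top-left entry of $T_{ij}$ at $\Theta=\Theta^*$. The letter $e$ never denotes the base of logarithms.

The three conditions of [5,6] are as follows.

- **(C1)** $\alpha_j^*\ge\alpha>0$ for all $j$.
- **(C2)** All eigenvalues of all $\Sigma_j^*$ lie in $[\beta\lambda,\lambda]$ for some $\lambda>0$.
- **(C3)** $D_{\min}\ge\nu D_{\max}>0$, where $D_{\min}$ and $D_{\max}$ are the least and greatest distances between true means.

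**We always assume (C1). Conditions (C2) and (C3) are used only in Theorem 3.** Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $d$ and $\alpha$ unless stated otherwise; note that $K\le1/\alpha$.

**Definition 1.** The *contraction neighborhood* is
$$\mathcal B=\{\Theta:\ \tfrac12W_j^*\preceq W_j\preceq2W_j^*\ \text{ for all }j\}.$$
For the iterates $\Theta^{(t)}=M^t(\Theta^{(0)})$, let $\tau$ be the first $t$ with $\Theta^{(t)}\in\mathcal B$.

**Definition 2.** For $0<b\le1$, the set $\mathcal S(b)$ of *$b$-blurred starts* consists of the $\Theta$ such that, for all $j$,
$$\tfrac12W_j^*\preceq W_j,\qquad \exp(-b^{-1/2})\,W^*\preceq W_j\preceq2W_j^*+bW^*.$$

Section 4 shows that a labeling with small but nonnegligible error rates gives such a start, for every mixture.

**Definition 3.** Put $B_{ij}=W_i^*+W_j^*$. The *pairwise neighborhood* is
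$$\mathcal N(\delta)=\{\Theta:\ \tfrac12W_j^*\preceq W_j\preceq2W_j^*+\delta B_{ij}\ \text{ for all }i\ne j\}.$$

Thus $\mathcal N(0)=\mathcal B$, and $\mathcal S(b)\subset\mathcal N(b)$ when $K=2$. All these sets are invariant under affine changes of $x$.

Let $\mu_{ij}$ be the largest $\mu$ with $\mu B_{ij}\preceq W_j^*$. Let $a^*$ be the largest $a$ with $aW^*\preceq W_j^*$ for all $j$. Finally, $\log^*y$ is the number of times the logarithm must be applied to $y$ to obtain a number at most $1$.

The first lemma limits how fast a blur can disappear.

**Lemma 1.** *If $a>0$ and $aW^*\preceq W_j\preceq3W^*$ for all $j$, then $T_{ij}\succeq\exp(-C/a)W_i^*$ for all $i,j$. Consequently,*
$$W_j^+\succeq\exp(-C/a)W^*,\qquad e_{ij}\ge\exp(-C/a^*).$$

**Proof.** The top-left entries give $\alpha_j\ge a$. Hence $a\le1/2$ and $aW^*\preceq S_j\preceq3a^{-1}W^*$. By (1),
$$h_j\ge a\,(a^2/3)^{(d+1)/2}\exp(-Q_j/2).$$
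Since $S_j\succeq a\alpha S_i^*$, we have $Q_j\le2/(a\alpha)$ on the set $\{Q_i^*\le2\}$. So $h_j\ge\exp(-C/a)$ there. An affine change to the standard Gaussian shows that $\int_{Q_i^*\le2}zz^{\rm T}\phi_i^*\,dx\succeq cS_i^*$, which proves the first claim. The other two follow by summing over $i$ and by taking $\Theta=\Theta^*$. ∎

For sharper estimates, fix an ordered pair $i\ne j$ and define
$$H=(S_i^*)^{-1}+S_j^{-1},\qquad Y(x)=z^{\rm T}Hz=Q_i^*+Q_j,\qquad G=\min_xY(x)\ge2,$$
$$U=\frac12\log\frac{\det(S_i^*+S_j)}{\det S_j}\ge0,\qquad V=\frac12\log\frac{\det(S_i^*+S_j)}{\det S_i},\qquad \eta_{ij}=\int h_jY^2\phi_i^*\,dx .$$
Put $\eta_j=\max_{i\ne j}\eta_{ij}$ and $\eta=\max_j\eta_j$. By (1), the exchanged moments satisfy two bounds:
$$T_{ij}\preceq\eta_{ij}W_i^*,\qquad T_{ij}\preceq\eta_{ij}S_j. \tag{3}$$
The second says that the mass taken by a component lies at that component's current scale. It is the source of the superlinear orders.

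**Lemma 2.** *Suppose that $W_k\succeq\frac12W_k^*$ for all $k$.*

*(i) Let $S_i\succeq\gamma S_i^*$ and $0<\theta<\gamma\le1$, and put $\kappa=\min(\theta,1-\theta/\gamma)$. Then*
$$\eta_{ij}\le C\kappa^{-C}\exp\{-(1-\theta)U-\theta V-\kappa G/8\}. \tag{4}$$
*One may always take $\gamma=\alpha/2$. With $\theta=\alpha/4$, this gives*
$$\eta_{ij}\le C\exp\{-\tfrac\alpha4(U+V)-cG\}. \tag{5}$$

*(ii) If $K=2$, then $T_{ij}\succeq c\exp\{-\max(U,V)-G/2\}\,H^{-1}$.*

*(iii) With $\xi=(1,0,\dots,0)^{\rm T}$,*
$$1/G=\xi^{\rm T}H^{-1}\xi=\min\{u^{\rm T}S_i^*u+w^{\rm T}S_jw:\ u+w=\xi\}.$$

**Proof.** Complete the square as $Y=G+(x-\bar x)^{\rm T}H_0(x-\bar x)$. Then
$$G\det H_0=\det H=\frac{\det(S_i^*+S_j)}{\det S_i^*\det S_j}.$$
Hence, for $s>0$,
$$(\det S_i^*)^{-1/2}\int\exp(-sY/2)\,dx=(2\pi/s)^{d/2}G^{1/2}\exp(-U-sG/2). \tag{6}$$
Also $(\det S_i/\det S_j)^{1/2}=\exp(U-V)$, and all fitted weights are at least $\alpha/2$.

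(i) Chernoff's device $\min(1,y)\le y^\theta$ gives $h_j\le C(\phi_j/\phi_i)^\theta$. Since $Q_i\le Q_i^*/\gamma$,
$$h_j\phi_i^*\le C(\det S_i^*)^{-1/2}\exp\{\theta(U-V)-\kappa Y/2\}.$$
Use $Y^2\le C\kappa^{-2}\exp(\kappa Y/4)$, then (6) with $s=\kappa/2$, and finally $G^{1/2}\le C\kappa^{-1/2}\exp(\kappa G/8)$. This proves (4). The choice $\gamma=\alpha/2$ is allowed because $S_i\succeq W_i\succeq\frac12\alpha S_i^*$.

(ii) For $K=2$,
$$h_j\ge c\min(1,\phi_j/\phi_i)\ge c\min\{1,\exp(U-V)\}\exp(-Q_j/2).$$
By (6) with $s=1$, we get $T_{ij}\succeq c\exp\{-\max(U,V)-G/2\}\bar S$, where $\bar S$ is the moment matrix of $N(\bar x,H_0^{-1})$. Since $H-\bar S^{-1}=(G-1)\xi\xi^{\rm T}$, we have $\bar S\succeq H^{-1}$.

(iii) The vector $\bar z=(1,\bar x^{\rm T})^{\rm T}$ satisfies $H\bar z=G\xi$, which gives the first equality. If $u+w=\xi$, the Cauchy–Schwarz inequality gives
$$1=(u^{\rm T}\bar z+w^{\rm T}\bar z)^2\le G\,(u^{\rm T}S_i^*u+w^{\rm T}S_jw).$$
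Equality holds for $u=(S_i^*)^{-1}\bar z/G$ and $w=S_j^{-1}\bar z/G$. ∎

**Lemma 3.** *Let $\Theta\in\mathcal N(\delta)$ with $0\le\delta\le1$. Then*
$$U=\frac12\log\frac{\det B_{ij}}{\det W_j}+O(1),\qquad V=\frac12\log\frac{\det B_{ij}}{\det W_i}+O(1),\qquad V\ge-C. \tag{7}$$
*If $W_j\preceq2W_j^*+\delta'B_{ij}$, then*
$$U\ge-\tfrac12\log(\mu_{ij}+\delta')-C. \tag{8}$$
*Moreover,*
$$\eta_{ij}\le C\{\min(\mu_{ij},\mu_{ji})+\delta\}^{\alpha/8}. \tag{9}$$
*Finally, $\max_{i\ne j}\min(\mu_{ij},\mu_{ji})\to0$ as $e\to0$, uniformly under (C1).*

**Proof.** We have $\frac12B_{ij}\preceq S_i^*+S_j\preceq CB_{ij}$ and $W_i,W_j\preceq3B_{ij}$. This gives (7).

One eigenvalue of $B_{ij}^{-1}W_j$ is at most $2\mu_{ij}+\delta'$, and the others are at most $3$. This gives (8). In the same way, $V\ge-\frac12\log(\mu_{ji}+\delta)-C$. Now (9) follows from (5).

For the last claim, consider the two-component mixture formed by the true components $i$ and $j$ with renormalized weights. By Lemma 1, its overlap is at least $\exp\{-C/\min(\mu_{ij},\mu_{ji})\}$. It is also at most
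$$\frac1{2\alpha}\int\min(h_i^*,h_j^*)P(x|\Theta^*)\,dx\le\frac{K^2e}{2\alpha},$$
because $\min(h_i^*,h_j^*)\le1-\max_kh_k^*\le\sum_{k\ne l}h_k^*h_l^*$. ∎

Part (ii) of the next lemma is an affine-invariant form of the contraction theorem of [6]. We use the norm $\|\Delta\|=\max_j\|(W_j^*)^{-1/2}\Delta_j(W_j^*)^{-1/2}\|_{\rm op}$ and put $A=2K/\alpha$.

**Lemma 4.** *For every sufficiently small $\delta_0>0$ there is $e_0>0$ such that the following holds when $e\le e_0$.*

*(i) If $\Theta\in\mathcal N(\delta_0)$, then $A\eta\le1/\log(1/\delta_0)\le1/4$. If also $W_j\preceq2W_j^*+\delta B_{ij}$, then*
$$(1-A\eta)W_j^*\preceq W_j^+\preceq\tfrac32W_j^*+A\eta_j\,\delta B_{ij}. \tag{10}$$
*In particular, $M$ maps $\mathcal N(\delta_0)$ into itself and maps $\mathcal B$ into its interior.*

*(ii) On $\mathcal B$ we have $\|DM\|\le1/2$. Hence the distance to $\Theta^*$ is at least halved by each iteration after time $\tau$.*

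**Proof.** By Lemma 3, choose $e_0$ so that $\min(\mu_{ij},\mu_{ji})\le\delta_0$ for all pairs. Then $\eta\le C\delta_0^{\alpha/8}$ by (9), which gives the bound on $A\eta$. From (2) and (3),
$$(1-K\eta)W_j^*\preceq W_j^+\preceq W_j^*+A\eta_jW_j.$$
This proves (i).

For (ii), differentiate at a point of $\mathcal B$ in a direction $\Delta$. We have
$$\log(\alpha_j\phi_j)=\log c_d+\tfrac{d+3}2\log\alpha_j-\tfrac12\log\det W_j-\tfrac12\alpha_jz^{\rm T}W_j^{-1}z,$$
so its derivative $s_j$ satisfies $|s_j|\le C\|\Delta\|Q_j$. The derivative of $h_j$ is $\sum_{k\ne j}h_jh_k(s_j-s_k)$, and $z^{\rm T}(W_j^*)^{-1}z\le CQ_j$. Therefore
$$\|DM\|\le C\sum_i\sum_{j\ne k}\int h_jh_kQ_j^2\phi_i^*\,dx .$$
A term with $i\ne j$ is at most $\eta_{ij}$. A term with $i=j$ is at most $C\eta_{ik}$, since $Q_i\le CQ_i^*$. Thus $\|DM\|\le C\eta\le1/2$ for small $\delta_0$. The last claim follows because $\mathcal B$ is convex and $M(\Theta^*)=\Theta^*$. ∎

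From now on, $\delta_0$ and $e_0$ are fixed small constants as in Lemma 4. The constants in Lemmas 1–3 do not depend on them. We finish with three facts about sequences.

**Lemma 5.** *Let $y_t\ge1$, and let $c,C>0$ be given. The constants $c',C'$ and the meaning of "large" below depend only on $c$ and $C$.*

- *(a) If $y_{t+1}\le\exp(Cy_t)$, then $\log^*y_t\le t+\log^*y_0+C'$.*
- *(b) If $y_{t+1}\ge\exp(cy_t)$ and $y_0$ is large, then $\log^*y_t\ge t$.*
- *(c) If $y_{t+1}\ge qy_t-C\log y_t$ with $q\ge3/2$ and $y_0$ is large, then $y_t\ge c'q^ty_0$.*

**Proof.** We may assume $c\le1\le C$. In (a), $v_t=2Cy_t$ satisfies $v_{t+1}\le\exp(v_t)$. In (b), $v_t=cy_t/2$ satisfies $v_{t+1}\ge\exp(v_t)$. In (c), $y_{t+1}\ge\frac54y_t$, so $\sum_t(\log y_t)/y_t$ is small. Now multiply the inequalities $y_{t+1}/y_t\ge q(1-C(\log y_t)/y_t)$. ∎

## 3. Main results

We begin with a lower bound that needs no assumption on the geometry of the mixture.

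**Theorem 1.** *Fix $a>0$. Suppose that $aW^*\preceq W_j^{(0)}\preceq3W^*$ for all $j$. Then*
$$\tau\ \ge\ \log^*\frac1{\min_{i\ne j}e_{ij}}-C\ \ge\ \log^*\frac1e-C,$$
*where $C$ depends only on $d,\alpha,a$. In particular, this holds for starts in $\mathcal S(b)$, with $a=\exp(-b^{-1/2})$.*

**Proof.** Let $a_t$ be the largest number such that $a_tW^*\preceq W_j^{(t)}$ for all $j$. By (2), Lemma 1 applies at every step and gives $1/a_{t+1}\le\exp(C/a_t)$. By Lemma 5(a),
$$\log^*(1/a_t)\le t+C. \tag{11}$$
If $\tau<\infty$, then $a_\tau\le2a^*$. Lemma 1 also gives $\log(1/e_{ij})\le C/a^*$. Combining these facts with (11) proves the theorem. ∎

Thus, for a fixed blur, the number of iterations tends to infinity as the overlap tends to zero, although the local rate improves. We next bound how slow the approach can be.

**Theorem 2.** *Let $e\le e_0$, and put $\mu_j=\max_{i\ne j}\mu_{ij}$. Suppose that $\Theta\in\mathcal N(\delta_0)$ and that, for some $j$ and some $\delta\le\delta_0$,*
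$$W_j\preceq2W_j^*+\delta B_{ij}\quad\text{for all }i\ne j. \tag{12}$$
*If $\delta\le\mu_j$, then $W_j\preceq2W_j^*$ at all later iterations. If $\delta>\mu_j$, then $\Theta^+$ satisfies (12) with $\delta$ replaced by*
$$\delta^+=\delta^{3/2}\log^C(1/\delta).$$
*Consequently, every start in $\mathcal N(\delta_0)$ converges to $\Theta^*$, and*
$$\tau\le\log_{3/2}\log(1/e_*)+C .$$

**Proof.** If $\delta\le\mu_j$, then $\delta B_{ij}\preceq W_j^*$ for some $i$. So (10) gives $W_j^+\preceq\frac74W_j^*$. The inequality $W_j\preceq2W_j^*$ then persists, by (10) with $\delta=0$.

Suppose that $\delta>\mu_j$, and put $L=\log(1/\delta)$. By (7) and (8), for every $i\ne j$ we have $U\ge L/2-C$ and $V\ge-C$. Apply (4) with $\gamma=\alpha/2$ and $\theta=\kappa=1/L$. This gives
$$\eta_j\le CL^C\exp(-L/2).$$
The formula for $\delta^+$ now follows from (10).

Starting from $L=\log(1/\delta_0)$, we thus have $L^+=\frac32L-C\log L$ as long as $L<\log(1/\mu_j)$. By Lemma 5(c), $L$ is at least $c(3/2)^t$ after $t$ such steps.

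Finally, (9) at $\Theta^*$ gives $e_{jj}\le K\eta_j\le C\mu_j^{\alpha/8}$. Hence $\log(1/\mu_j)\le C\log(1/e_*)$. Every component therefore satisfies $W_j\preceq2W_j^*$ within the stated number of steps. Convergence follows from Lemma 4. ∎

If $B_{ij}\succeq\omega W^*$ for all pairs, then $\mathcal S(b)\subset\mathcal N(b/\omega)$. Theorems 1 and 2 then apply to the same starts whenever $b\le\omega\delta_0$. For $K=2$ this holds with $\omega=1$. For $K\ge3$ some such restriction is necessary, as Example 3 will show.

Under the conditions of [5,6], blurred starts are admissible for every $K$, and the lower bound is exact.

**Theorem 3.** *Assume (C1)–(C3). There are $b_0,e_1>0$, depending only on $d,\alpha,\beta,\nu$, such that if $e\le e_1$, $b\le b_0$ and $\Theta^{(0)}\in\mathcal S(b)$, then the iterates converge to $\Theta^*$ and*
$$\tau=\log^*(1/e)+O(1).$$
*The $O(1)$ term depends only on $d,\alpha,\beta,\nu,b$.*

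**Proof.** The lower bound is Theorem 1. For the upper bound, let constants also depend on $\beta$ and $\nu$, take $e_1\le e_0$, and put $\Gamma=D_{\min}^2/\lambda$.

For an affine function $f$ with gradient $v$, Condition (C2) gives
$$\int f^2\phi_j^*\ge f(m_j^*)^2+\beta\lambda\|v\|^2,\qquad \int f^2\phi_k^*\le2f(m_j^*)^2+(2D_{\max}^2+\lambda)\|v\|^2 .$$
By (C3), it follows that $a^*\ge c/(1+\Gamma)$. By Lemma 1, we can make $\Gamma$ as large as we wish by taking $e_1$ small.

Suppose that, for all $j$ and some $0\le b\le1$,
$$\tfrac12W_j^*\preceq W_j,\qquad aW^*\preceq W_j\preceq2W_j^*+bW^*.$$
Then $V\ge\frac12\log(\det S_j/\det S_i)\ge-C\log(1/a)-C$. To bound $G$, define $w$ by
$$w^{\rm T}z=\frac{(m_i^*-m_j^*)^{\rm T}(x-m_j^*)}{\|m_i^*-m_j^*\|^2},$$
and put $u=\xi-w$. Then $u^{\rm T}S_i^*u$ and $w^{\rm T}S_j^*w$ are at most $1/\Gamma$, while $w^{\rm T}W^*w\le\nu^{-2}+1/\Gamma$. Lemma 2(iii) gives $1/G\le C(b+1/\Gamma)$. Hence, by (5),
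$$\eta\le Ca^{-C}\exp\Big(-\frac c{b+1/\Gamma}\Big). \tag{13}$$
Also, by (2) and (3),
$$(1-K\eta)W_j^*\preceq W_j^+\preceq W_j^*+\eta W^*. \tag{14}$$

Let $\Theta\in\mathcal S(b)$ with $1/\Gamma\le b\le b_0$. Take $a=\exp(-b^{-1/2})$ in (13). For small $b_0$, this gives $\eta\le b^+:=\exp(-c_1/b)$ with a fixed $c_1>0$. Moreover, Lemma 1 gives
$$W_j^+\succeq\exp\{-C\exp(b^{-1/2})\}\,W^*\succeq\exp\{-(b^+)^{-1/2}\}\,W^*.$$
Together with (14), this shows that $\Theta^+\in\mathcal S(b^+)$. By Lemma 5(b), within $\log^*\Gamma+1$ steps the iterate lies in some $\mathcal S(b)$ with $b<1/\Gamma$.

At that point use (13) with $a=a^*/2\ge c/\Gamma$. For large $\Gamma$,
$$\eta\le C\Gamma^C\exp(-c\Gamma)\le\min\{a^*,1/(2K)\}.$$
By (14), the next iterate lies in $\mathcal B$.

The same estimate at $\Theta^*$ gives $e\le C\Gamma^C\exp(-c\Gamma)\le1/\Gamma$. Thus $\tau\le\log^*(1/e)+2$, and convergence follows from Lemma 4. ∎

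We now turn to two arbitrary Gaussians. Put
$$R=2+(m_1^*-m_2^*)^{\rm T}(\Sigma_1^*+\Sigma_2^*)^{-1}(m_1^*-m_2^*),$$
which is the value of $G$ at $\Theta^*$. Let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalues of $(\Sigma_1^*)^{-1}\Sigma_2^*$. Define
$$r_{1k}=\max(0,\log\rho_k),\qquad r_{2k}=\max(0,-\log\rho_{d+1-k}),\qquad r_k=\max(r_{1k},r_{2k}),$$
$$g_k=\max(R,r_k)\quad(1\le k\le d),\qquad g_{d+1}=R .$$
For $L>0$, the inequality $r_k\ge L$ says that one component has at least $k$ directions in which its variance is smaller than the other's by a factor $\exp(L)$.

**Theorem 4.** *Let $K=2$, $e\le e_0$ and $b\le\delta_0$. For every start in $\mathcal S(b)$,*
$$\tau=\log^*R+\sum_{k=1}^d\frac{\log(g_k/g_{k+1})}{\log(1+k/2)}+O(1), \tag{15}$$
*where the $O(1)$ term depends only on $d,\alpha,b$. The upper bound holds for every start in $\mathcal N(\delta_0)$. Moreover, $cg_1\le\log(1/e)\le Cg_1$.*

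**Proof.** Here $B_{12}=W^*$ and $a^*=\min(\mu_{12},\mu_{21})$. Put $L^*=\log(1/a^*)$ and, for $0\le L\le\infty$,
$$E_j(L)=\frac12\log\frac{\det W^*}{\det(W_j^*+\exp(-L)W^*)},\qquad E=\max(E_1,E_2).$$
Then $-C\le E_j(L)\le CL$. Also $E(L)\ge L/2-C$ for $L\le L^*$.

*Step 1: the geometry.* Place the origin at the minimizer of $Q_1^*+Q_2^*$, so that $m_j^{*\rm T}(\Sigma_j^*)^{-1}m_j^*\le R$. Then
$$(CR)^{-1}\operatorname{diag}(1,\Sigma_j^*)\preceq W_j^*\preceq CR\operatorname{diag}(1,\Sigma_j^*).$$
Diagonalizing the two covariances simultaneously gives
$$E_j(L)=\frac12\sum_{k=1}^d\min(L,r_{jk})+O(\log R),\qquad L^*=r_1+O(\log R). \tag{16}$$
In particular, for $1\le k\le d$,
$$E(L)\ge\tfrac k2L-C\log R\ \ \text{if }L\le r_k,\qquad E(L)\le\tfrac k2L+Cg_{k+1}\ \ \text{for all }L. \tag{17}$$

At $\Theta^*$ we have $G=R$ and $\max(U,V)=E(\infty)+O(1)$. So (5), Lemma 2(ii) and (16) give $cg_1\le\log(1/e)\le Cg_1$.

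For $\Theta\in\mathcal N(\delta)$ with $\delta\le1$, we claim that
$$c\min(R,1/\delta)\le G\le CR. \tag{18}$$
The upper bound follows from $S_j\succeq cS_j^*$. For the lower bound, take the minimizers $u,w$ of Lemma 2(iii) at $\Theta^*$. Then $w^{\rm T}S_j^*w\le1/R$ and $w^{\rm T}S_i^*w\le2+2u^{\rm T}S_i^*u\le3$. Hence $w^{\rm T}S_jw\le C(1/R+\delta)$. Lemma 2(iii) at $\Theta$ now proves (18).

*Step 2: the upper bound.* Say that $\Theta$ is *at level $L$* if $\Theta\in\mathcal N(\exp(-L))$ and $W_j\succeq(1-1/L)W_j^*$ for both $j$. By Lemma 4, $\Theta^{(1)}$ is at level $L_0=\log(1/\delta_0)$. By Theorem 2, an iterate at a level $L\ge L^*$ is followed by one in $\mathcal B$.

Let $\Theta$ be at level $L$, where $L_0\le L<L^*$. Then $\alpha_i\le\alpha_i^*+1/L$. Hence $S_i\succeq(1-s)S_i^*$ with $s=2/(\alpha L)$, and $s\le1/3$ because $\delta_0$ is small. By (7),
$$U\ge E_j(L)-C,\qquad V\ge E_i(L)-C .$$
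Apply (4) with $\gamma=1-s$, once with $\theta=s$ and once with $\theta=1-2s$. In both cases $\kappa\ge s$. Since $sE_i(L)$ and $sE_j(L)$ are bounded, we obtain
$$\eta\le CL^C\exp(-E(L)).$$
By (5) and (18), we also have $\eta\le C\exp\{-c\min(R,\exp L)\}$. Therefore $A\eta\le\exp\{-(L^+-L)\}$, where
$$L^+=L+\max\{E(L)-C\log L,\ \ c\min(R,\exp L)-C\}. \tag{19}$$
Since $E(L)\ge L/2-C$, we have $L^+\ge\frac54L$. Hence $A\eta\le\exp(-L^+/5)\le1/L^+$. By (10), $\Theta^+$ is at level $L^+$.

It remains to count the steps of (19), stopping as soon as $L\ge L^*$.

- By the second entry of the maximum and Lemma 5(b), applied to $y=\exp L$, at most $\log^*R+1$ steps give $L\ge\log R$. One more step gives $L\ge cR$. A bounded number of further steps gives $L\ge R$.
- If $g_{k+1}\le L<g_k$, then $g_k=r_k$ and $L\ge R$. By (17), $L^+\ge(1+k/2)L-C\log L$. By Lemma 5(c), this range is crossed in at most $\log(g_k/g_{k+1})/\log(1+k/2)+C$ steps.
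- By (16), $L^*\le Cg_1$. So a bounded number of steps remains once $L\ge g_1$.

Adding these counts proves the upper bound.

*Step 3: the lower bound.* Constants may now depend on $b$. Put $\ell_t=\log(1/a_t)$, with $a_t$ as in the proof of Theorem 1. The iterates stay in $\mathcal N(\delta_0)$, so
$$W_j^{(t)}\succeq\tfrac14\big(W_j^*+\exp(-\ell_t)W^*\big).$$
By (7), $\max(U,V)\le E(\ell_t)+C$. Also $H^{-1}\succeq\frac12\exp(-\ell_t)W_i^*$, and $G\le CR$ by (18).

Now $W_j^{(t+1)}$ dominates both $T_{ij}$ and $\frac12W_j^*$. Lemma 2(ii) and (17) therefore give, for every $k$,
$$\ell_{t+1}\le\ell_t+E(\ell_t)+CR\le(1+k/2)\ell_t+Cg_{k+1}. \tag{20}$$

Let $C_1$ be a large constant. If $g_1\le C_1R$, the sum in (15) is bounded. The lower bound then follows from Theorem 1 and $\log(1/e)\ge cR$.

Suppose that $g_1>C_1R$. Then $g_1=r_1$, and (16) gives
$$\ell_\tau\ge L^*-\log2\ge g_1/2 .$$
By (11), there is an integer $t_0\ge\max(0,\log^*R-C)$ such that $\ell_t\le CR<g_1/2$ for all $t\le t_0$. Put
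$$n_k=\Big\lfloor\frac{\log(g_k/g_{k+1})}{\log(1+k/2)}\Big\rfloor .$$
Starting from $y_{t_0}=CR$, perform $n_k$ steps of $y\mapsto(1+k/2)y+Cg_{k+1}$, for $k=d,d-1,\dots,1$ in turn. By (20), $\ell_t\le y_t$ throughout.

By induction, $y\le Cg_k$ at the end of stage $k$, so the final value is at most $Cg_1$. Since $y$ grows by a factor at least $3/2$ at each step, $y_t<g_1/2$ except during a bounded number of final steps. Thus $\tau\ge t_0+\sum_kn_k-C$, which completes the proof. ∎

Formula (15) describes the whole approach. There is first a tower phase, governed by the separation of the means. It is followed by phases of orders $1+d/2,\dots,2,3/2$, some of which may be empty. The order drops as the thin directions are resolved.

As in [6], the conclusions pass to sufficiently large samples. Let $M_N$ be the EM mapping for $N$ independent observations.

**Corollary 1.** *Fix a mixture with $e\le e_0$ and a start with $\tau<\infty$. Almost surely, for all large $N$, the mapping $M_N$ is a contraction of $\mathcal B$, and its iterates first enter $\mathcal B$ at step $\tau$ or $\tau+1$. Its fixed point $\Theta^N\in\mathcal B$ tends to $\Theta^*$.*

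**Proof.** On compact parameter sets, $h_jzz^{\rm T}$ and its parameter derivatives are continuous and bounded by a multiple of $1+\|x\|^4$. By the uniform law of large numbers, $M_N\to M$ and $DM_N\to DM$ uniformly on such sets, almost surely.

Lemma 4 now gives the contraction property and
$$\|\Theta^N-\Theta^*\|\le2\sup_{\mathcal B}\|M_N-M\|\to0.$$
Each sample iterate converges to the corresponding iterate of $M$. The latter lies outside the closed set $\mathcal B$ for $t<\tau$ and in its interior for $t=\tau+1$. ∎

## 4. Examples

**Example 1 (imperfect labels).** Suppose that a point $x$ from component $i$ initially receives label $j$ with probability $u_{ij}(x)$, and that $\Theta^{(0)}$ is the resulting M-step. The error rates are $p_{ij}=\int u_{ij}\phi_i^*$ for $i\ne j$.

Let $f$ be affine with $\int f^2\phi_i^*=1$. Then $\int f^4\phi_i^*\le3$ and $\int_{|f|\le s}\phi_i^*\le Cs$. Hence
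$$c\,p_{ij}^3\le\int u_{ij}f^2\phi_i^*\,dx\le\sqrt{3p_{ij}} .$$
If $p^2\le p_{ij}\le p$ for all $i\ne j$ and $p$ is a small constant, it follows that $\Theta^{(0)}\in\mathcal S(\sqrt{3p})$. This holds for every mixture, wherever the wrong labels are placed. So Theorems 1, 3 and 4 apply to these starts.

**Example 2 (all the orders occur).** Take $K=2$, equal weights and a start as in Theorem 4, and let $\sigma\to0$.

For $N(-1,\sigma^2)$ and $N(1,\sigma^2)$, the sum in (15) vanishes and
$$\tau=\log^*(1/\sigma)+O(1).$$

For equal means with $\Sigma_1^*=\operatorname{diag}(\sigma^2I_k,I_{d-k})$ and $\Sigma_2^*=I_d$, we have $R=2$ and $g_1=\dots=g_k=\log\sigma^{-2}$. The remaining $g_n$ equal $2$. Therefore
$$\tau=\log_{1+k/2}\log(1/e)+O(1).$$
The case $k=1$ attains the bound of Theorem 2 in every dimension. So do two crossing lines in the plane, with equal means and covariances $\operatorname{diag}(1,\sigma^2)$ and $\operatorname{diag}(\sigma^2,1)$.

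**Example 3 (a restriction is needed for three components).** Take equal weights and the components $N(0,\sigma^4)$, $N(\sigma,\sigma^4)$ and $N(0,1)$. Then $e\to0$ as $\sigma\to0$. For a small fixed $b$, start from
$$W_1=W_2=\tfrac12(W_1^*+W_2^*)+\tfrac b4W_3^*,\qquad W_3=(1-\tfrac b2)W_3^* .$$
Since $W_1^*,W_2^*\to\frac13\operatorname{diag}(1,0)$ and $W_3^*=\frac13I$, this start lies in $\mathcal S(b)$ for all small $\sigma$.

The first two fitted components remain equal forever. Entering $\mathcal B$ would thus require $W_2^*\preceq4W_1^*$, which is false for small $\sigma$. Hence $\tau=\infty$, and $\mathcal N(\delta_0)$ cannot be replaced by $\mathcal S(b)$ in Theorem 2.

## 5. Conclusions

We have analyzed how the EM algorithm with learned covariances approaches its contraction neighborhood when the overlap is small. From a start with a small fixed blur, it needs $\log^*(1/e)+O(1)$ iterations under the conditions of Ma, Xu and Jordan, and no mixture allows fewer. For arbitrary covariances and starts in the pairwise neighborhood, its order is at least $3/2$, and this value is sharp. For two components, formula (15) determines the iteration count from the true parameters up to an additive constant.

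The constants depend on the dimension and on the smallest mixing proportion, and Corollary 1 gives no explicit sample size. For three or more components without (C2) and (C3), we have bounds but no exact count. Finding such a count, and finding how it changes when the sample is too small to contain any point of the overlap region, remain open.
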